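# Growing a list from short fragments

Claude

*Autonomous unpublished manuscript*

**Abstract** A list that is grown from a few seed examples must be assembled from many partial lists. We determine how many seed examples this takes. In our model, each source lists $L$ independent uniform draws from one of $k$ unknown sets, which may overlap arbitrarily. The seed is drawn in the same way. For every fixed $L\ge2$, in the worst case $\Theta(k^{1/\lfloor L/2\rfloor}/\varepsilon)$ seed examples are necessary and sufficient to recover the seed's set with relative error $\varepsilon\le 1/8$ and probability $2/3$. The upper bound does not depend on the number of items, and it is attained in polynomial time from polynomially many sources, even when the sources do not identify the sets. The lower bound holds with unlimited sources. When $k$ is instead the rank of a co-occurrence matrix, we determine the seed size for all $L$ up to a universal constant. Given exact co-occurrence probabilities and unlimited computation, the same law holds for arbitrary distributions over items, in squared Hellinger distance.

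**Keywords** Set completion · Mixture models · Minimax rates · Semidefinite programming · Hilbert function

## 1 Introduction

Suppose that we want every dish of some cuisine and can name only a few. Menus and recipe pages each mention a handful of dishes, without saying which cuisine they have in mind. Many dishes belong to several cuisines, and no page has the whole answer.

Letham, Rudin and Heller (2013) built a system for this kind of task, and their experiments exposed two difficulties. Relevant items are spread over many small lists with little overlap, and a small seed may fit more than one context. They advised users to supply as many seed items as possible. Their theory shows that a relevant item scores about as well as the seed on average, whatever the number of features. It does not say when the returned list is right. This leaves a basic question: *when the sources are fragments, how large must the seed be?*

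We answer this question in a model with $k$ unknown sets, or topics, where each source lists $L$ random items from one topic. If the topics were known, about $\log k$ seed items would select the right one to constant accuracy. Short sources, however, do not determine the topics, however many of them we read. Pairwise co-occurrences determine only the linear span of the topics, and locating a topic in that span can take about $k$ seed items.

We find the tradeoff between these extremes. At constant accuracy, the worst-case seed size has the following order.

| Items per source | 2 or 3 | 4 or 5 | 6 or 7 | any fixed $L$ | at least $2\log k$ |
|---|---|---|---|---|---|
| Seed size | $k$ | $k^{1/2}$ | $k^{1/3}$ | $k^{1/\lfloor L/2\rfloor}$ | $\log k$ |

At constant accuracy, a polynomial-time algorithm attains every entry. It needs no separation between topics, no items exclusive to one topic, and no bound on a condition number. It never recovers the collection of topics. Instead it learns polynomial equations that the topics satisfy, and uses those equations to remove the noise from the seed.

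The same algorithm estimates the mean feature vector of a topic with arbitrarily dependent bounded features, given a bound on their covariance. For topics whose items have unequal probabilities, we prove the same statistical law from exact co-occurrence probabilities. Our polynomial-time result for that case has a larger exponent.

## 2 Algorithm

Algorithm 1 outlines the method. We describe the model first and then each step. Logarithms are natural, and $C,c>0$ denote universal constants whose values may change.

**Algorithm 1** Estimating a topic from fragments and a seed

```
Input: Sources of L items each, and a seed
Output: An estimate of the mean feature vector of the seed's topic
Source compression: Learn a k-dimensional space U of tensors of order d
Seed groups: Split the seed into 2d-1 groups and average each group
for each guess of how well the topic fits each group do
  Candidate fitting: Look for a candidate consistent with U and the guess
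end for
Selection: Return a candidate that is close to all of its challengers
```

**Model:** There are $n$ items. A *topic* is a probability distribution $p$ on the items. It is *flat* if it is uniform on a set $T$. Topics are drawn from an unknown prior $\mu$. A *source* consists of $L\ge2$ independent draws from a fresh topic. The *target* is one more topic drawn from $\mu$, and the *seed* consists of $m$ independent draws from the target.

The *co-occurrence matrix* is
$$\mathbb E_{p\sim\mu}\big[p^{\otimes\lfloor L/2\rfloor}(p^{\otimes\lfloor L/2\rfloor})^{\top}\big].$$
Its entries are the joint probabilities of two disjoint blocks of $\lfloor L/2\rfloor$ items in a source. We call its rank the *rank of $\mu$*, and assume that this is at most a known integer $k\ge2$. Every prior on $k$ topics qualifies, and so do many priors on infinitely many topics. Define
$$\Delta:=\min_{1\le j\le\lfloor L/2\rfloor}j\,k^{1/j},\tag{1}$$
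and let $d$ be the smallest minimizing integer. Then $d\le\min\{L/2,\lceil\log k\rceil\}$. By marginalization, for each $j\le d$ the tensors $p^{\otimes j}$ lie almost surely in one space of dimension at most $k$.

Each item $x$ has a known feature vector $\phi(x)\in\mathbb R^N$ of norm at most $R$, where $R\ge1$. We estimate the mean $\theta=\mathbb E_{x\sim p}\phi(x)$ of the target. Given $\sigma\in(0,1]$, call a topic *regular* if $\|\theta\|\le1$ and its feature covariance is at most $\sigma^2\mathrm{Id}$. To grow a list, we will use scaled indicator vectors as features and threshold the estimate.

Write $\tilde u=(1,u)\in\mathbb R^{N+1}$, and let $e_0,\dots,e_N$ be the standard basis. We identify an affine function of $u$ with a vector in $\mathbb R^{N+1}$. We identify a quadratic polynomial $f$ with the symmetric matrix satisfying $f(u)=\tilde u^\top f\tilde u$.

**Source compression:** We seek a space $U$ of dimension at most $k$ that nearly contains $\tilde\theta^{\otimes d}$. Following the iterated projections of Liu and Li (2022), we add one tensor factor at a time. Let $F_0=1$. For $j=1,\dots,d$, put
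$$Y_j(x_1,\dots,x_j)=F_{j-1}(x_1,\dots,x_{j-1})\otimes(1,\phi(x_j)).$$
On each of $n_0$ fresh sources, evaluate this function on two disjoint blocks to get $Y_j$ and $Y_j'$. Let $\hat M_j$ be the symmetrized average of $Y_jY_j'^\top$. Let the columns of $E_j$ be its top $k$ orthonormal eigenvectors, or all of them if there are fewer than $k$. Set
$$F_j=E_j^\top Y_j\cdot\mathbb 1\{\|E_j^\top Y_j\|\le b\},\qquad O_j=(O_{j-1}\otimes\mathrm{Id})E_j,\qquad O_0=1.$$
Each $O_j$ is an isometry, and $U$ is the range of $O_d$. The cutoff $b$ keeps irregular topics from overwhelming the averages.

**Seed groups:** Fix an accuracy $r\in(0,1]$ and a failure probability $\delta\in(0,1/2]$. Let
$$G=2d-1,\qquad s=\frac{r^2}{2000\,(k/\delta)^{1/d}},\qquad\tau=r\sqrt s.\tag{2}$$
Split the seed into $G$ groups of $\lceil\sigma^2/s\rceil$ items, with mean feature vectors $z_1,\dots,z_G$.

A *guess* proposes values $\nu$ for $\|\theta\|^2$ and $a_i$ for $\langle\theta,z_i\rangle$. We try all
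$$\nu\in\tau\mathbb Z\cap[0,2],\qquad a\in\tau\mathbb Z^G\quad\text{with}\quad\|a-\nu\mathbf 1\|\le4\sqrt{Gs/\delta}.$$
The *constraints* of a guess are the quadratic polynomials
$$f_0(u)=\nu-\|u\|^2,\qquad f_i(u)=\tau^2-(\langle u,z_i\rangle-a_i)^2\quad(1\le i\le G).$$

**Candidate fitting:** Ideally we would find $u$ with $\tilde u^{\otimes d}\in U$ and all $f_i(u)\ge0$. We relax this problem by replacing $\tilde u^{\otimes d}(\tilde u^{\otimes d})^\top$ with a symmetric matrix $\rho$ on $(\mathbb R^{N+1})^{\otimes d}$.

We also view $\rho$ as a multilinear form $\rho(\cdot,\dots,\cdot)$ with $2d$ arguments. For quadratic polynomials, write
$$\rho[A_1,\dots,A_d]=\operatorname{Tr}\big(\rho\,(A_1\otimes\dots\otimes A_d)\big).$$
Let $\rho_j(A_j)$ be the contraction of the $j$th factor with $A_j$, so that this number equals $\operatorname{Tr}(\rho_j(A_j)\bigotimes_{i\ne j}A_i)$. Consider all slices of tensors in $U$ obtained by fixing the $j$th index, and let $P_j$ be the orthogonal projector onto their span. Its rank is at most $k(N+1)$.

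We say that $\rho$ *fits the guess with tolerance $\eta$* if

- **(P1)** $\rho\succeq0$, its range lies in $U$, and $\operatorname{Tr}\rho\le2^d$;
- **(P2)** $|\rho(e_0,\dots,e_0)-1|\le\eta$, and exchanging any two of the $2d$ arguments changes $\rho$ by at most $\eta$ in Frobenius norm;
- **(P3)** $\rho_j(f_i)\succeq-\eta P_j$ for $1\le j\le d$ and $0\le i\le G$.

Minimizing the tolerance is a convex problem in a matrix of size at most $k\times k$. We solve it to within $\eta/2$ and keep the guess if the solution has tolerance at most $\eta$. The *candidate* of a kept guess is the vector with coordinates $\rho(e_\alpha,e_0,\dots,e_0)$ for $1\le\alpha\le N$.

**Selection:** The *score* of a guess on group $i$ is $2a_i-\nu$. One kept guess *challenges* another if its score is at least as high on at least $d$ groups. We return any candidate that is within $16r$ of the candidates of all its challengers, or $0$ if there is none.

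The parameters $b$, $n_0$ and $\eta$ are set in the supplement. Appendix A shows how to run these steps without writing out a tensor of order $d$.

## 3 Theoretical results

Our main result determines the seed size needed to grow a list. Unless stated otherwise, probabilities are over the sources, the target and the seed.

**Theorem 1** *Let $k,L\ge2$ and $0<\varepsilon\le1/8$. Say that a procedure succeeds on a prior over flat topics if, with probability at least $2/3$, it returns a set $\hat T$ with $|\hat T\triangle T|\le\varepsilon|T|$, where $T$ is the target set.*

*(a) There is an algorithm that succeeds on every such prior of rank at most $k$, using $m\le C\Delta/\varepsilon$ seed items. Its running time and number of sources are at most $(nk)^C\varepsilon^{-C\min\{L,\log k\}}$.*

*(b) Let $n\ge C\Delta/\varepsilon$. A procedure that succeeds on every such prior of rank at most $k$ needs $m\ge c\Delta/\varepsilon$. One that succeeds just on every uniform prior over at most $k$ sets needs*
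$$m\ge c\,\big(k^{1/\lfloor L/2\rfloor}+\log k\big)/\varepsilon.$$
*Both lower bounds hold even if the procedure is given the exact distribution of a source.*

A successful list has precision and recall at least $1-\varepsilon$. The running time is polynomial whenever either $L$ or $\varepsilon$ is fixed. For priors of rank at most $k$, the bounds match up to a universal constant. For priors on $k$ sets, they match for every fixed $L$ and for $L\ge2\log k$, and they always agree within a factor $O(L)$.

Part (a) follows from a guarantee for general features.

**Theorem 2** *Let $\mu$ have rank at most $k$, let $\|\phi\|\le R$, and let $\delta_0\in(0,1/2]$. Algorithm 1 uses at most $C\Delta(1+\sigma^2/r^2)/\delta$ seed items. Its running time and number of sources are at most $(NkR/\delta_0)^C(r\delta)^{-Cd}$.*

*With probability at least $1-\delta_0$ over the sources and the target, the following holds. If the target is regular, then with probability at least $1-\delta$ over the seed, the output satisfies $\|\hat\theta-\theta\|\le24r$.*

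Bayesian Sets (Ghahramani and Heller 2005) sees the seed only through its size and its average feature vector. If the features have covariance $\Sigma$, that average has mean squared error $\operatorname{Tr}\Sigma/m$, which can be $N\sigma^2/m$. Theorem 2 replaces $N$ by $\Delta$. Dependence among the features enters only through the largest eigenvalue of $\Sigma$.

The idea of the proof is short. Let $g_i=z_i-\theta$, and consider any $v=u-\theta$ with $\tilde u^{\otimes d}\in U$. All the tensors $v^{\otimes d}$ lie in one space of dimension at most $k$, which does not depend on the seed. If $\Pi$ projects onto this space, then
$$\prod_{i=1}^d|\langle v,g_i\rangle|\le\|v\|^d\,\|\Pi(g_1\otimes\dots\otimes g_d)\|.$$
The last norm has mean square at most $ks^d$. So, in all these directions at once, one of any $d$ groups has error $O(k^{1/2d}\sqrt s\,\|v\|)$. A distant candidate therefore cannot outscore the truth on $d$ groups. The supplement shows that this reasoning survives the relaxation.

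Some items of a topic may be far more popular than others. A natural loss is then the squared Hellinger distance $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. The statistical answer does not change.

**Theorem 3** *There is an estimator that, given the exact distribution of a source and $m$ seed items, satisfies*
$$\mathbb E\,H^2(\hat p,p)\le C\min\{1,\Delta/m\}$$
*for every prior of rank at most $k$ over arbitrary topics. If $n\ge C(\Delta+m)$, every estimator has risk at least $c\min\{1,\Delta/m\}$ for some such prior.*

In particular, ranking by $\hat p$ is nearly optimal at every cutoff: the top $j$ items have $p$-mass within $\|\hat p-p\|_1\le2H(\hat p,p)$ of the best $j$ items. The proof uses Macaulay's theorem to turn the rank bound in degree $d$ into bounds in all higher degrees. It then turns those bounds into a bound on local Hellinger entropy.

We do not know how to compute this estimator efficiently. At the price of a larger seed, we can handle arbitrary topics in polynomial time for every fixed $L$.

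**Corollary 1** *For every prior on at most $k$ arbitrary topics and every $0<\varepsilon\le1/2$, one can find $\hat p$ with $\|\hat p-p\|_1\le\varepsilon$, with probability at least $2/3$, from $O((k^{1/L}\Delta+L\log n)/\varepsilon^2)$ seed items. The running time and number of sources are $(nk/\varepsilon)^{O(L)}$.*

## 4 Related work

Web-based set expansion was developed by Wang and Cohen (2008) and Letham et al. (2013), among others. Our model is essentially the mixture model of collaborative filtering. Kleinberg and Sandler (2008) use pairwise co-occurrences in that model, with a number of examples per user that is polynomial in $k$ and in a condition number.

A second line of work learns the whole mixture. Rabani et al. (2014) show that sources of $2k-1$ items are needed in general to reach arbitrary accuracy. Li et al. (2015) learn from such sources without separation assumptions, using a number of sources exponential in $k$. Our results apply to sources that are far too short for this.

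Kong et al. (2020a,b) ask a related question for mixtures of linear regressions. They learn separated components, provided that some training tasks have about $\sqrt k$ examples, or $k^{1/j}$ examples when higher moments are used. Their tradeoff concerns the training tasks needed to identify the mixture. Ours concerns the new task, when every training task may have constant size.

The closest mathematical work is by Diakonikolas and Kane (2020). They observe that moments of order $2d$ confine $k$ hidden vectors to a variety of dimension $O(dk^{1/d})$, so the quantity in (1) already appears in their paper. They cover a Euclidean unit ball of this variety by $(2dk/\varepsilon)^{O(d^2k^{1/d})}$ balls of radius $\varepsilon$. Searching such a cover with the seed would take time exponential in $k^{1/d}$ and lose a factor $d\log(dk/\varepsilon)$ in the seed size. Theorem 2 removes both costs. Lemma S6 gives the optimal entropy order $dk^{1/d}$ for the exact variety, in Hellinger distance. For Boolean classes, links between Hilbert functions and VC dimension are known; see Moran and Rashtchian (2016).

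Several of our tools are borrowed. Source compression adapts the implicit moment method of Liu and Li (2022), which Diakonikolas and Kane (2024) generalized. Candidate fitting is a compressed moment relaxation in the style of Lasserre (2001). Selection is a median-of-means tournament (Lugosi and Mendelson 2019), an approach that Hopkins (2020) made efficient by semidefinite programming. The lower bound uses the small sample spaces of Alon et al. (1986).

## 5 Conclusions

Longer sources and larger seeds substitute for one another at a precise rate. In the worst case, a third item per source does not change the order of the seed size, while a fourth reduces it from $k$ to $\sqrt k$. For lists, the optimal seed size can be reached efficiently, without identifying the topics.

Two gaps remain. For topics that are not flat, our efficient method loses a factor $k^{1/L}$ and an additive term in $\log n$. For priors on $k$ sets with slowly growing $L$, our bounds differ by a factor of up to $O(L)$. The results also rely on independent draws within a source and on an exact rank bound, so they do not cover adversarial sources. The polynomials in our running times are large, and we make no claim about practical performance.

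## Appendix A Implementation details

We count arithmetic operations on real numbers and treat eigendecomposition as a polynomial-time operation.

**Guesses:** There are at most $1+2/\tau$ values of $\nu$. For each one, the choices of $a$ correspond to integer points in a $G$-dimensional ball of radius $4\sqrt G/(r\sqrt\delta)$. By a volume bound, there are at most $(C/(r\sqrt\delta))^G$ of them.

**Candidate fitting:** Write $\rho=O_dXO_d^\top$, so that (P1) becomes $X\succeq0$ and $\operatorname{Tr}X\le2^d$. The row of $O_d$ with index $(\alpha_1,\dots,\alpha_d)$ is a product of $d$ matrices of size at most $k\times k$, of which the $j$th depends only on $\alpha_j$. Inner products between columns of $O_d$, or between their slices, can therefore be summed from left to right in polynomial time.

This gives the matrices in (P3) in an orthonormal basis of the range of $P_j$. It also gives the squared norms in (P2) as explicit quadratic forms in $X$, after an outer sum over the two exchanged indices. The tolerance is then an explicit convex function of $X$. The ellipsoid method (Grötschel et al. 1988) minimizes it to the required accuracy in polynomial time.

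## References

Alon N, Babai L, Itai A (1986) A fast and simple randomized parallel algorithm for the maximal independent set problem. J Algorithms 7:567–583

Birgé L (1983) Approximation dans les espaces métriques et théorie de l'estimation. Z Wahrsch Verw Gebiete 65:181–237

Bruns W, Herzog J (1993) Cohen–Macaulay rings. Cambridge University Press

Devroye L, Lugosi G (2001) Combinatorial methods in density estimation. Springer

Diakonikolas I, Kane DM (2020) Small covers for near-zero sets of polynomials and learning latent variable models. In: FOCS. arXiv:2012.07774

Diakonikolas I, Kane DM (2024) Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669

Ghahramani Z, Heller KA (2005) Bayesian sets. In: NIPS

Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer

Hopkins SB (2020) Mean estimation with sub-Gaussian rates in polynomial time. Ann Stat 48:1193–1213

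Kleinberg J, Sandler M (2008) Using mixture models for collaborative filtering. J Comput Syst Sci 74:49–69

Kong W, Somani R, Song Z, Kakade S, Oh S (2020a) Meta-learning for mixed linear regression. arXiv:2002.08936

Kong W, Somani R, Kakade S, Oh S (2020b) Robust meta-learning for mixed linear regression with small batches. arXiv:2006.09702

Lasserre JB (2001) Global optimization with polynomials and the problem of moments. SIAM J Optim 11:796–817

Le Cam L (1973) Convergence of estimates under dimensionality restrictions. Ann Stat 1:38–53

Letham B, Rudin C, Heller KA (2013) Growing a list. Data Min Knowl Disc 27:372–395

Li J, Rabani Y, Schulman LJ, Swamy C (2015) Learning arbitrary statistical mixtures of discrete distributions. In: STOC. arXiv:1504.02526

Liu A, Li J (2022) Clustering mixtures with almost optimal separation in polynomial time. In: STOC

Lugosi G, Mendelson S (2019) Sub-Gaussian estimators of the mean of a random vector. Ann Stat 47:783–794

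Moran S, Rashtchian C (2016) Shattered sets and the Hilbert function. In: MFCS

Rabani Y, Schulman LJ, Swamy C (2014) Learning mixtures of arbitrary distributions over large discrete domains. In: ITCS. arXiv:1212.1527

Wang RC, Cohen WW (2008) Iterative set expansion of named entities using the web. In: ICDM

---

# Supplement: Proofs

Section S1 analyzes Algorithm 1, and Section S2 applies it to lists. Section S3 proves the Hellinger upper bound, and Section S4 proves the lower bounds.

## S1 Analysis of the algorithm

We first show that source compression nearly preserves the target.

**Lemma S1** *Let $\eta_0\in(0,1]$ and $b=2dk6^d/\eta_0$. For some $n_0\le(2^dkR/(\eta_0\delta_0))^C$, the probability that the target is regular and $\operatorname{dist}(\tilde\theta^{\otimes d},U)>\eta_0$ is at most $\delta_0$.*

*Proof.* Condition on the steps before $j$. Write $\bar Y_j(p)$ and $\bar F_j(p)$ for means under $p^{\otimes j}$. The vector $\bar Y_j(p)$ is linear in $p^{\otimes j}$. Hence $M_j=\mathbb E_p[\bar Y_j\bar Y_j^\top]$ is positive semidefinite of rank at most $k$.

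The estimate $\hat M_j$ is unbiased and $\|Y_j\|\le2bR$, so $\mathbb E\|\hat M_j-M_j\|\le4b^2R^2/\sqrt{n_0}$. By Weyl's inequality, each discarded eigenvalue of $\hat M_j$ is at most $\|\hat M_j-M_j\|$. The compression of $M_j$ to the discarded eigenspace thus has norm at most $2\|\hat M_j-M_j\|$ and rank at most $k$. Taking its trace shows that $\zeta_j=\|(\mathrm{Id}-E_jE_j^\top)\bar Y_j(p)\|$ satisfies
$$\mathbb E\zeta_j^2\le8kb^2R^2/\sqrt{n_0},\tag{S1}$$
where the expectation is over the sources and the target.

Now let $p$ be regular. The second moment matrix of $(1,\phi(x))$ is at most $3\,\mathrm{Id}$. Projection and truncation preserve bounds of this form. By induction, $E_j^\top Y_j$ and $F_j$ have second moment matrices at most $3^j\,\mathrm{Id}$. Truncation therefore moves the mean by at most $\mathbb E\|E_j^\top Y_j\|^2/b\le k3^j/b$.

Since $\bar Y_j=\bar F_{j-1}\otimes\tilde\theta$ and $\|\tilde\theta\|\le\sqrt2$,
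$$\|O_j\bar F_j-\tilde\theta^{\otimes j}\|\le\sqrt2\,\|O_{j-1}\bar F_{j-1}-\tilde\theta^{\otimes(j-1)}\|+\zeta_j+k3^j/b.$$
It follows that $\operatorname{dist}(\tilde\theta^{\otimes d},U)\le2^{d/2}\sum_j\zeta_j+\eta_0/2$. Markov's inequality and (S1) finish the proof. □

The next two lemmas let us calculate with a matrix $\rho$ that fits a guess with tolerance $\eta$. For quadratic polynomials, write $A\sqsubseteq B$ if $B-A$ is a positive semidefinite matrix plus $\sum_i\lambda_if_i$, with all $\lambda_i\ge0$. Call $\sum_i\lambda_i$ the *weight* of this relation. Abbreviate $\rho[A,\dots,A]$ to $\rho\langle A\rangle$.

**Lemma S2** *Suppose $A_j,B_j\succeq0$ and $A_j\sqsubseteq B_j$ with weight at most $\Gamma$, for $1\le j\le d$. Then*
$$\rho[A_1,\dots,A_d]\le\rho[B_1,\dots,B_d]+\eta\Gamma\sum_{j=1}^d\operatorname{Tr}(P_jK_j),$$
*where $K_j=B_1\otimes\dots\otimes B_{j-1}\otimes A_{j+1}\otimes\dots\otimes A_d$.*

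*Proof.* By telescoping,
$$\rho[B_1,\dots,B_d]-\rho[A_1,\dots,A_d]=\sum_j\operatorname{Tr}\big(\rho_j(B_j-A_j)K_j\big),$$
and each $K_j\succeq0$. The positive semidefinite part of $B_j-A_j$ contributes a nonnegative amount, by (P1). The rest contributes at least $-\eta\Gamma\operatorname{Tr}(P_jK_j)$, by (P3). □

**Lemma S3** *Let $\ell$ be affine with $\|\ell\|\le\beta$, where $\beta\ge1$. Define a linear functional on univariate polynomials of degree at most $2d$ by $\mathcal L(x^j)=\rho(\ell,\dots,\ell,e_0,\dots,e_0)$, with $j$ copies of $\ell$. Then $\rho\langle\ell^2\rangle=\mathcal L(x^{2d})$, and*
$$\big|\rho\langle1+\ell^2\rangle-\mathcal L((1+x^2)^d)\big|\le\eta(C\beta)^{2d}.$$
*If $f\ge0$ on $\mathbb R$ and $\deg f\le 2d$, then $\mathcal L(f)\ge-\eta(C\beta)^{2d}\|f\|_1$, where $\|f\|_1$ is the sum of the absolute values of its coefficients.*

*Proof.* The first identity is the definition. Every permutation of the arguments is a product of fewer than $2d$ exchanges. So, by (P2), reordering arguments taken from $\{\ell,e_0\}$ changes the value of $\rho$ by at most $2d\eta\beta^{2d}$. Expanding $\rho\langle1+\ell^2\rangle$ into $2^d$ terms gives the second claim.

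A nonnegative $f$ equals $|q|^2$ on $\mathbb R$ for a complex polynomial $q$ of degree at most $d$. The standard bounds for the Mahler measure $\mathsf M$ give
$$\|q\|_1^2\le4^d\mathsf M(q)^2=4^d\mathsf M(f)\le4^d\|f\|_1.$$
Taking real and imaginary parts, $f$ is a sum of two squares $(\sum_jq_jx^j)^2$ whose coefficients obey the same bound. For each square, let $w=\sum_jq_j\,\ell^{\otimes j}\otimes e_0^{\otimes(d-j)}$. The value of $\mathcal L$ on that square is within $2d\eta\beta^{2d}4^d\|f\|_1$ of $w^\top\rho w$, which is nonnegative. □

Now fix $U$ and a regular target. The errors $g_i=z_i-\theta$ are independent and centered, with covariance at most $s\,\mathrm{Id}$. Define
$$y_i(u)=\langle u-\theta,g_i\rangle+3\tau,\qquad W(u)=r^2+\|u-\theta\|^2.$$
The next lemma contains everything we need from the seed.

**Lemma S4** *With probability at least $1-\delta$ over the seed, the following hold for all $i_1<\dots<i_d$.*

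1. *$\sum_{i=1}^G\langle\theta,g_i\rangle^2\le3Gs/\delta$.*
2. *For every $\rho\succeq0$ with range in $U$, we have $\rho[y_{i_1}^2,\dots,y_{i_d}^2]\le(r^2/16)^d\rho\langle W\rangle$.*
3. *For every $j$, we have $\operatorname{Tr}\big(P_j(y_{i_1}^2\otimes\dots\otimes y_{i_{j-1}}^2\otimes\mathrm{Id}^{\otimes(d-j)})\big)\le3d4^dk(N+1)/\delta$.*

*Proof.* We show that each statement fails with probability at most $\delta/3$. For the first, this is Markov's inequality.

For the second, let $\Psi(\alpha,u)=(r\alpha,u-\alpha\theta)$ and $g_i'=(3\sqrt s,g_i)$. Then $W=\Psi^\top\Psi$ and $y_i=\Psi^\top g_i'$. Let $\Pi$ project onto $\Psi^{\otimes d}U$. It has rank at most $k$ and does not depend on the seed.

The matrix $\Psi^{\otimes d}\rho(\Psi^{\otimes d})^\top$ is positive semidefinite, has trace $\rho\langle W\rangle$, and has range in $\Psi^{\otimes d}U$. Hence
$$\rho[y_{i_1}^2,\dots,y_{i_d}^2]\le\|\Pi(g'_{i_1}\otimes\dots\otimes g'_{i_d})\|^2\,\rho\langle W\rangle.$$
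Since $\mathbb E g_i'g_i'^\top\preceq9s\,\mathrm{Id}$, independence bounds the mean of the squared norm by $k(9s)^d$. There are at most $4^d$ choices of indices. By Markov's inequality and (2), with probability at least $1-\delta/3$ all the squared norms are at most
$$(3k/\delta)(36s)^d\le(108r^2/2000)^d\le(r^2/16)^d.$$

For the third, $\mathbb E y_iy_i^\top\preceq(9\tau^2+2s)\mathrm{Id}\preceq\mathrm{Id}$. Each trace is thus nonnegative with mean at most $k(N+1)$. There are at most $d4^d$ traces, and Markov's inequality applies again. □

*Proof of Theorem 2.* Assume the conclusions of Lemma S4, and that $\operatorname{dist}(\tilde\theta^{\otimes d},U)\le\eta_0$.

In this proof, $x\lesssim y$ means $x\le y+\eta(NkR)^C(r\delta)^{-Cd}$. We choose $\eta$ so that this additive error equals $1/2$ for the largest constant $C$ that occurs. Factors such as $4^d$ are absorbed because $\delta\le1/2$. For every guess, $|a_i|$ and $\|f_i\|$ are bounded by a fixed polynomial in $R$, $d$ and $1/\delta$.

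*Step 1: the true guess is kept.* Round $\|\theta\|^2$ up to $\nu^*\in\tau\mathbb Z$, and round $\langle\theta,z_i\rangle$ to the nearest $a_i^*\in\tau\mathbb Z$. Then $|a_i^*-\nu^*-\langle\theta,g_i\rangle|\le3\tau/2$. By Lemma S4(1), this *true guess* is among those tried. Its constraints satisfy $f_i(\theta)\ge0$.

The matrix $\rho^0=\tilde\theta^{\otimes d}(\tilde\theta^{\otimes d})^\top$ satisfies (P2) with zero tolerance and has $\rho^0_j(f_i)\succeq0$. Let $w$ be the projection of $\tilde\theta^{\otimes d}$ onto $U$, and let $\rho^*=ww^\top$. Then $\rho^*$ satisfies (P1) and is within $2^{1+d/2}\eta_0$ of $\rho^0$ in trace norm. Also, $\rho^*_j(f_i)$ is supported on the range of $P_j$.

So $\rho^*$ has tolerance at most $2^{1+d/2}\eta_0\max\{2,\max_i\|f_i\|\}$. Choose $\eta_0$ to make this at most $\eta/2$, using the fixed bound on $\|f_i\|$. The true guess is then kept.

*Step 2: every challenger of the true guess has its candidate within $8r$ of $\theta$.* Let $(\nu,a)$ be a challenger, with matrix $\rho$. Let $i_1<\dots<i_d$ be groups on which its score is at least that of the true guess. Define
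$$t(u)=\tfrac12(\nu+\|\theta\|^2)-\langle u,\theta\rangle,\qquad\xi_i(u)=\langle u,z_i\rangle-a_i.$$
Then $\|t\|\le2$ and
$$2t=\|u-\theta\|^2+f_0.\tag{S2}$$
Direct substitution gives $y_i=t+\xi_i+\gamma_i$, where
$$\gamma_i=3\tau+\tfrac12\big[(2a_i-\nu)-(2\langle\theta,z_i\rangle-\|\theta\|^2)\big].$$
The true score on group $i$ is at least $2\langle\theta,z_i\rangle-\|\theta\|^2-2\tau$. Hence $\gamma_i\ge2\tau$ on the chosen groups. Using (S2) and $f_i=\tau^2-\xi_i^2$, we obtain the identity
$$2y_i^2-t^2=(t+\gamma_i+2\xi_i)^2+\gamma_i\|u-\theta\|^2+(\gamma_i^2-2\tau^2)+\gamma_if_0+2f_i.$$
Thus $t^2\sqsubseteq2y_i^2$ on the chosen groups, with the polynomially bounded weight $\gamma_i+2$.

Apply Lemma S2. Its error term is controlled by Lemma S4(3) and $t^2\preceq4\,\mathrm{Id}$. With $J=\rho\langle W\rangle/r^{2d}\ge0$, Lemma S4(2) then gives
$$\rho\langle t^2\rangle\lesssim2^d\rho[y_{i_1}^2,\dots,y_{i_d}^2]\le8^{-d}r^{4d}J.\tag{S3}$$

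Next we bound $J$ in terms of $\rho\langle t^2\rangle$. Put $\ell=t/r^2$. By (S2),
$$2r^2(1+\ell^2)-W=(r-t/r)^2+t^2/r^2+f_0,$$
so $W\sqsubseteq2r^2(1+\ell^2)$ with weight $1$. Both matrices have norm at most $C/r^2$. Apply Lemma S2, then Lemma S3 with the inequality $(1+x^2)^d\le2^d(1+x^{2d})$, and then (S3):
$$J\lesssim2^d\rho\langle1+\ell^2\rangle\lesssim4^d\big(1+r^{-4d}\rho\langle t^2\rangle\big)\lesssim4^d+2^{-d}J.$$
It follows that $J\le2\cdot4^d+1\le16^d$.

Finally, take any unit vector $v$, and now let $\ell(u)=\langle v,u-\theta\rangle/(4r)$. Since $0\preceq\ell^2\preceq W/(16r^2)$, we have $\mathcal L(x^{2d})=\rho\langle\ell^2\rangle\le1$. Lemma S3, applied to the nonnegative polynomial $x^{2d}-2dx+2d-1$, gives $\mathcal L(x)\lesssim1$.

If $\theta'$ is the candidate of $\rho$, then (P2) shows that $\mathcal L(x)$ is within $\eta/(4r)$ of $\langle v,\theta'-\theta\rangle/(4r)$. As $v$ was arbitrary, $\|\theta'-\theta\|\le8r$.

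*Step 3: selection.* The true guess challenges itself. By Step 2, its candidate is within $8r$ of $\theta$ and is eligible to be returned.

Consider the guess that is returned. There are $2d-1$ groups, so either it challenges the true guess or the true guess challenges it. In the first case, its candidate is within $8r$ of $\theta$. In the second, its candidate is within $16r$ of the true candidate, and hence within $24r$ of $\theta$.

The seed size is $G\lceil\sigma^2/s\rceil\le2d+4000\Delta\sigma^2/(\delta r^2)$. The bounds on sources and time follow from Lemma S1 and Appendix A. □

## S2 From mean vectors to lists

*Proof of Theorem 1(a).* The size of $T$ is unknown, so we try every power of two $h\le n$. Run Algorithm 1 with
$$\phi(x)=\sqrt h\,e_x\in\mathbb R^n,\qquad\sigma=1,\qquad\delta=\delta_0=10^{-3},\qquad r=c\sqrt\varepsilon,$$
using the same seed in every run. Put $\hat p_h=\hat\theta/\sqrt h$ and
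$$\hat T_h=\{x:\hat p_h(x)\ge1/(2048h)\}.$$

For $h\le|T|$ the target is regular, because $\|\theta\|^2=h/|T|$ and the covariance is at most $(h/|T|)\mathrm{Id}$. Call $h$ *suitable* if $|T|/1024\le h\le|T|$. There are at most 11 suitable values. For the source stage, we increase the number of sources so that $\delta_0$ is divided by the number of runs. A union bound in Theorem 2 then shows that, with probability at least $0.97$, every suitable $h$ has $\|\hat p_h-p\|^2\le(24r)^2/h$.

For suitable $h$, each item of $\hat T_h\triangle T$ contributes at least $(2048h)^{-2}$ to this squared error. So, if $c$ is small enough,
$$|\hat T_h\triangle T|\le(2048\cdot24r)^2h\le\varepsilon|T|/10.$$

Take one further seed item $x_0$. Return $\hat T_h$ for the least $h$ such that $|\hat T_h|\le3h$ and $x_0\in\hat T_h$. The value $h\in(|T|/2,|T|]$ passes this test with probability at least $79/80$. The sets with $h<|T|/1024$ that pass the size test contain at most $6|T|/1024$ items in total. They therefore contain $x_0$ with probability less than $0.006$.

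Altogether, the algorithm succeeds with probability more than $0.9$. The resource bounds follow from Theorem 2 and $d\le\min\{L/2,\lceil\log k\rceil\}$. □

*Proof of Corollary 1.* Assume $n\ge2$, and let $Q$ be the distribution of a source. With $n^{O(L)}$ sources, the empirical distribution $\hat Q$ is within $n^{-L}$ of $Q$ in every entry, with probability at least $0.95$. In that case $Q'=(\hat Q+n^{-L})/2$ is a distribution with $Q'\ge Q/2$.

With probability at least $0.95$, the target has prior weight at least $1/(20k)$. When both events hold, $p^{\otimes L}\le40k\,Q'$.

Choose $x_1,\dots,x_L$ in turn, with $x_j$ maximizing $p(x)/Q'(x\mid x_1,\dots,x_{j-1})$. The product of these $L$ maxima is at most $40k$. So one of the conditional distributions $q=Q'(\cdot\mid x_1,\dots,x_{j-1})$ satisfies $p\le Bq$ in every entry, where $B=(40k)^{1/L}$.

There are at most $n^L$ such conditional distributions, and we try them all. For each, use
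$$\phi(x)=e_x/\sqrt{Bq(x)},\qquad\sigma=1,\qquad r=c\varepsilon/\sqrt B,\qquad\delta=1/20,\qquad\delta_0=n^{-L}/20.$$
Here we can take $R^2=2n^L$. If $p\le Bq$, the target is regular. By Theorem 2 and Cauchy–Schwarz, with probability at least $0.9$ the vector $\hat p(x)=\sqrt{Bq(x)}\,\hat\theta_x$ then satisfies $\|\hat p-p\|_1\le24c\varepsilon$.

Replace each $\hat p$ by a nearest distribution in $\ell_1$, which at most doubles its error. Given $K$ distributions and $O(\varepsilon^{-2}\log(2K))$ fresh samples, minimum distance selection returns one whose $\ell_1$ error is at most three times the best error plus $\varepsilon/2$, with probability at least $0.95$ (Devroye and Lugosi 2001, Chapter 6). Apply this with $K\le n^L$ and $c$ small. The total failure probability is at most $1/4$. □

## S3 The Hellinger upper bound

The distribution of a source determines the set
$$V=\big\{p:\ p\text{ is a distribution and }p^{\otimes d}\in\operatorname{range}\mathbb E_{q\sim\mu}[q^{\otimes d}(q^{\otimes d})^\top]\big\},$$
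which contains the target almost surely. Let $h_V(t)$ be the dimension of the space of homogeneous polynomials of degree $t$, restricted to $V$. Since $\sum_xp(x)=1$, this space also contains all polynomials of lower degree. The rank assumption gives $h_V(d)\le k$.

We use two published results.

**Theorem S1** (Macaulay; a consequence of Bruns and Herzog 1993, Theorem 4.2.10) *Let $h$ be the Hilbert function of a polynomial ring over a field modulo a homogeneous ideal. If $h(d)\le\binom{D+d}{d}$ for integers $d\ge1$ and $D\ge0$, then $h(t)\le\binom{D+t}{t}$ for all $t\ge d$.*

**Theorem S2** (Le Cam 1973; Birgé 1983) *Let $V$ be a family of distributions and let $D\ge1$. Suppose that for every $q\in V$ and $\epsilon>0$, the members of $V$ within Hellinger distance $\epsilon$ of $q$ can be covered by $e^D$ balls of radius $\epsilon/2$. Then some estimator based on $m$ independent samples has $\sup_{p\in V}\mathbb E H^2(\hat p,p)\le CD/m$.*

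Take $D=\lceil\Delta\rceil\ge d$. Then $\binom{D+d}{d}\ge(D/d)^d\ge k$, so Theorem S1 gives
$$\log h_V(t)\le D\big(1+\log(1+t/D)\big)\qquad\text{for }t\ge D.\tag{S4}$$

To use (S4), we show that within a Hellinger ball the law of many samples is nearly a polynomial of low degree. No bound on likelihood ratios is needed.

**Lemma S5** *Fix a distribution $q$ and positive integers $l,t$. There is a tensor $\Phi(p)$, whose entries are polynomials in $p$ of degree at most $t$, such that every distribution $p$ satisfies*
$$\|p^{\otimes l}-\Phi(p)\|_1\le2^{-t}\exp\big(18\,l\,H^2(p,q)\big).$$

*Proof.* For real $\alpha\ge0$ and complex $w$,
$$|\alpha+w|\le\alpha+\operatorname{Re}w+\min\{|w|^2/(2\alpha),\,2|w|\},$$
where the first entry of the minimum is omitted if $\alpha=0$.

Take $\alpha=q(x)$ and $w=z(p(x)-q(x))$, with $|z|=2$. If $p(x)\le4q(x)$, the first entry of the minimum is at most $18(\sqrt{p(x)}-\sqrt{q(x)})^2$. Otherwise the second is at most $12(\sqrt{p(x)}-\sqrt{q(x)})^2$. The terms $\operatorname{Re}w$ sum to zero over $x$, so
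$$\|q+z(p-q)\|_1\le1+18H^2(p,q).$$

Expand $(q+z(p-q))^{\otimes l}=\sum_jz^jA_j(p)$, where $A_j$ has degree at most $j$ in $p$. Cauchy's estimate on the circle $|z|=2$ gives $\|A_j(p)\|_1\le2^{-j}\exp(18lH^2(p,q))$. Set $\Phi=\sum_{j\le t}A_j$ and evaluate the expansion at $z=1$. □

**Lemma S6** *Suppose $p_1,\dots,p_K\in V$ lie within Hellinger distance $\epsilon$ of a distribution $q$, and are pairwise at distance at least $\epsilon/2$. Then $\log K\le C\Delta$.*

*Proof.* We may assume $K\ge2$, so that $\epsilon^2\le8$. Let $l=\lceil8\log(4K)/\epsilon^2\rceil$. Partition the $l$-tuples of items into sets $\Omega_1,\dots,\Omega_K$ by maximum likelihood. For $j\ne i$,
$$p_i^{\otimes l}(\Omega_j)\le\Big(\sum_x\sqrt{p_i(x)p_j(x)}\Big)^l\le(1-\epsilon^2/8)^l\le\frac1{4K}.$$
Each row of the matrix $(p_i^{\otimes l}(\Omega_j))_{i,j}$ is therefore within $1/2$, in $\ell_1$, of the corresponding row of the identity.

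Since $l\epsilon^2\le8\log(4K)+8$, Lemma S5 with $t=\max\{D,\lceil C\log(4K)\rceil\}$ gives $\|p_i^{\otimes l}-\Phi(p_i)\|_1\le1/4$. The rows of $(\Phi(p_i)(\Omega_j))_{i,j}$ are then within $3/4$ of those of the identity, so this matrix is invertible.

Thus the $K$ polynomials $p\mapsto\Phi(p)(\Omega_j)$ are linearly independent on $V$, and $K\le h_V(t)$. With $x=(\log K)/D$, inequality (S4) gives $x\le1+\log(C+Cx)$. This bounds $x$ by a universal constant. □

*Proof of the upper bound in Theorem 3.* A maximal $\epsilon/2$-separated subset of a ball also covers it at radius $\epsilon/2$. Apply Lemma S6 and Theorem S2, and recall that $H^2\le2$. □

## S4 The lower bounds

For integers $h\ge D\ge1$, take $h-D$ common items and $D$ pairs of items $(j,+1),(j,-1)$. For $v\in\{\pm1\}^D$, let $T_v$ consist of the common items and the items $(j,v_j)$. Let $p_v$ be uniform on $T_v$, which has size $h$.

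**Lemma S7** *In each case below there is an integer $D\ge1$ with the following property. For every $h\ge D$, there is a random prior on the topics $p_v$ such that the distribution of a source is the same for every realization of the prior, and the target's $v$ is uniform on $\{\pm1\}^D$.*

1. *The prior has rank at most $k$, and $D\ge c\Delta$.*
2. *The prior is uniform on at most $k$ sets, and $D\ge c(k^{1/\lfloor L/2\rfloor}+\log k)$.*

*In both cases $D\le C\Delta$.*

*Proof.* Let $d_0=\lfloor L/2\rfloor$. The uniform prior on the whole cube with $D=\lfloor\log_2k\rfloor$ has at most $k$ topics. This proves case 1 when $d_0>\log k$, because then $\Delta\le e\lceil\log k\rceil$.

When $d_0\le\log k$, use the uniform prior on the cube with $D=\lfloor d_0k^{1/d_0}/e\rfloor\ge d_0$. The entries of $p_v^{\otimes d_0}$ are polynomials in $v$ of degree at most $d_0$. The rank is therefore at most
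$$\sum_{j\le d_0}\binom Dj\le(eD/d_0)^{d_0}\le k.$$

For case 2 we use the construction of Alon et al. (1986). For $D=2^t-1$, it gives a set $\mathcal C\subseteq\{\pm1\}^D$ of size at most $2(D+1)^{d_0}$ on which any $2d_0+1$ or fewer coordinates are jointly uniform. Multiply $\mathcal C$ coordinatewise by a uniformly random sign vector, and let the prior be uniform on the result.

The target's $v$ is then uniform on the cube. Each entry of $p_v^{\otimes L}$ depends on at most $L\le2d_0+1$ coordinates of $v$, so the distribution of a source does not depend on the sign vector.

Choose the largest integer $t\ge0$ with $2\cdot2^{td_0}\le k$. Then $D\ge\frac12(k/2)^{1/d_0}-1$. Using this construction or the cube of dimension $\lfloor\log_2k\rfloor$, whichever has the larger $D$, proves case 2. The upper bounds on $D$ follow from these choices and from $\Delta\ge\max\{e\log k,k^{1/d_0}\}$. □

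*Proof of Theorem 1(b) and of the lower bound in Theorem 3.* Use the random priors of Lemma S7. The distribution of a source carries no information about $v$. Call a pair *unseen* if neither of its items is in the seed. Each pair is seen with probability at most $m/h$. Given the seed, the signs of the unseen pairs are independent and uniform.

For Theorem 1(b), take $h=\lfloor D/(8\varepsilon)\rfloor$ and suppose $m\le h/10$. By Markov's inequality, at least $D/2$ pairs are unseen with probability at least $4/5$. Given the seed and the output, the output is wrong on each unseen pair with probability at least $1/2$, independently across pairs. So, with probability at least $2/5$ overall,
$$|\hat T\triangle T_v|\ge D/4>\varepsilon h.$$
The procedure therefore does not succeed on some realization of the prior. Success on all of them requires $m>h/10\ge D/(160\varepsilon)$, which gives both claims.

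For Theorem 3, use case 1 with $h=\max\{D,2m\}$. Each pair is unseen with probability at least $1/2$. For either item $x$ of an unseen pair, $\sqrt{p_v(x)}$ is equally likely to be $0$ or $h^{-1/2}$. That item contributes at least $1/(4h)$ to the conditional risk. Summing over the pairs gives
$$\mathbb E\,H^2(\hat p,p_v)\ge\frac D{4h}\ge c\min\{1,\Delta/m\}.\qquad\square$$
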